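# Online Submodular Set Cover Against a Changing Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular set cover, a learner orders $n$ items, sees a monotone submodular function, and pays the length of the shortest prefix that covers it. The known guarantee compares the learner with one fixed order. We compare it with the best *sequence* of orders, charged one unit per swap of adjacent items. Let $\epsilon$ be the smallest non-zero gain. For full information and an oblivious adversary we give two efficient randomized algorithms, each with additive term $O(n^2)$. If the learner reorders for free, the competitive ratio is $O(1+\ln 1/\epsilon)$, the same order as against a fixed ranking. If the learner also pays for swaps, the ratio is $O(\ln^2(n/\epsilon))$.

The square is necessary. When $1/\epsilon$ is at most quasi-polynomial in $n$, no randomized learner that pays for swaps can improve this bound by more than a factor $O((\ln\ln n)^2)$, whatever its running time. The proof uses locally decodable codes. We also show that the offline problem is NP-hard to approximate within $\Omega(\ln^2 n)$, even in the special case of multistage min-sum set cover. This proves a conjecture of Fotakis et al.

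## 1 Problem

A good ranking of news articles, search results or diagnostic tests does not stay good for long. A learner that matches the best fixed ranking may still do far worse than a ranking that is adjusted from time to time. Adjustments can also be costly, since users and procedures depend on the current order. We study both issues in the online submodular set cover problem of Guillory and Bilmes [1].

Let $V$ be a set of $n\ge2$ items. In round $t=1,\dots,T$ the learner chooses a permutation $S^t$ of $V$, which we call a list. It then receives value oracle access to a normalized, monotone, submodular function $F^t$ with $F^t(V)\ge1$. Its loss is the cover time

$$\ell(F^t,S^t)\triangleq\min\{i: F^t(S^t_i)\ge1\},$$

where $S^t_i$ is the set of the first $i$ items. The functions are fixed in advance by an oblivious adversary, and every non-zero gain $F^t(B+v)-F^t(B)$ is at least $\epsilon\in(0,1]$. An important special case is a *set request* $R\subseteq V$, where $F(B)=1$ if $B$ meets $R$ and $F(B)=0$ otherwise. Set requests have $\epsilon=1$.

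Let $d(\sigma,\sigma')$ be the number of adjacent swaps needed to turn list $\sigma$ into list $\sigma'$. A *comparator* is any sequence of lists $\sigma^1,\dots,\sigma^T$, chosen with knowledge of all the functions. Its loss and movement are

$$A\triangleq\sum_t\ell(F^t,\sigma^t),\qquad D\triangleq\sum_{t<T}d(\sigma^t,\sigma^{t+1}).$$

Note that $A\ge T$. With *free reordering*, as in [1], the learner's cost is its total loss. With *paid reordering*, it is also charged $\sum_{t<T} d(S^t,S^{t+1})$. A learner is *$\alpha$-competitive* if its expected cost is at most $\alpha(A+D)$ for every comparator, plus a term that does not depend on the sequence of functions. Prescribing the initial lists changes costs by only $O(n^2)$.

Throughout, let

$$L\triangleq1+2\ln(2/\epsilon),\qquad \Lambda\triangleq L+2\ln n=\Theta(\ln(n/\epsilon)).$$

Our results are as follows.

| Setting | Result | Theorem |
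|---|---|---|
| Offline, set requests | Minimizing $A+D$ is NP-hard within $\Omega(\ln^2n)$ | 1 |
| Free reordering | Expected cost $O(L(A+D)+n^2)$ | 2 |
| Paid reordering | Expected cost $O(LA+\Lambda^2D+n^2)$ | 3 |
| Paid reordering, any running time, $\ln(1/\epsilon)\le(\ln n)^{O(1)}$ | Ratio $\Omega((\Lambda/\ln\Lambda)^2)$ | 4 |

So letting the comparator move costs only a constant factor in the guarantee of [1]. Charging the learner for its own moves is a real obstacle. For set requests it raises the best ratio from $O(1)$ to $(\ln n)^{2-o(1)}$.

Both algorithms take time polynomial in $n$ per round, counting oracle calls, real arithmetic and sampling as single steps. We have not optimized constants.

## 2 Background and Related Work

Azar and Gamzu [2] give an $O(L)$ approximation for the best fixed list. Their algorithm is greedy with respect to the relative gain

$$\delta(F,B,v)\triangleq\min\Big(\frac{F(B+v)-F(B)}{1-F(B)},\,1\Big)\qquad\text{for }F(B)<1.$$

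Guillory and Bilmes [1] obtain the same factor online by running one experts algorithm per position, following Streeter and Golovin [3]. We use the covering inequality behind these results, which goes back to Wolsey [4]. If $F(B)<1\le F(C)$, then

$$\sum_{v\in C}\delta(F,B,v)\ge1. \tag{1}$$

This is immediate if some term equals 1, and otherwise follows from submodularity.

Paid reordering with single-item requests is the list update problem of Sleator and Tarjan [5]. Fotakis et al. [6] introduced the version with set requests, called online min-sum set cover. For requests of size at most $r$, Bienkowski and Mucha [7] give a randomized $O(r^2)$-competitive algorithm, and Basiak et al. [8] give a deterministic one. Basiak et al. point out that the known randomized lower bound is only a constant. They also ask about requests that need several items of a set. Theorems 4 and 3 address these two questions.

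Offline, Fotakis et al. [9] give an $O(\ln^2n)$ approximation for set requests. They prove $\Omega(\ln n)$ hardness and conjecture that $\ln^2n$ is tight.

Charging only the comparator for movement is the dynamic search-optimality of Blum et al. [10]. General methods for following a moving solution, such as fixed share [11] and chasing positive bodies [12], lose a factor logarithmic in the number of candidates. Our main algorithmic device avoids this factor by keeping several copies of each item, with geometrically decreasing weights, in one auxiliary list.

Several other ingredients are borrowed. Our main potential compares an item's depth with a multiple of its position in the comparator, as in [7, 8]. Extracting a violated covering inequality from a failed rounding follows Gupta and Levin [13]. Independent rounding at doubling scales is from Bansal et al. [14]. Fixing the rounding randomness once for all rounds is from [9], and our version of it resembles a skip list [15].

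Unconditional lower bounds for randomized online set cover were found recently by Doron-Arad and Naor [16] and by Levin [17]. Hoppenworth et al. [18] use a hidden polynomial to prove a lower bound for online label covering, which is close in spirit to Section 5. Purchases are permanent in those problems. In ours the hidden solution must stay hidden while it is reused many times, and for this we use matching vector codes [19, 20].

## 3 Offline Analysis

The offline problem shows most simply where the square comes from. An algorithm that needs $m$ times as many items as the optimum must move $m$ times as many items. The useful part of its list is also $m$ times as long, so each item travels $m$ times as far.

We use the hardness of set cover in its hitting set form [21, 22]. There is a constant $c>0$ for which the following is NP-hard. Given a family of sets of total size $s$ and an integer $k$, distinguish the case that $k$ items meet all the sets from the case that no $mk$ items do, where $m=\lfloor c\ln s\rfloor$.

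**Theorem 1.** *For some $c'>0$, it is NP-hard to approximate the minimum of $A+D$ within $c'\ln^2n$. This holds for set requests, with or without a prescribed initial list.*

*Proof.* Let the family have $N$ sets. Take $M=8mN$ disjoint copies of it, so that $n\le Ms$. A *visit* to a copy consists of $mk$ passes, and each pass requests all $N$ sets of that copy. A *cycle* visits every copy once. The input consists of $n^2$ cycles.

Suppose $k$ items suffice. Keep the $Mk$ chosen items at the front of the list, and before each visit bring that copy's $k$ items to the very front. A visit costs at most $k\cdot Mk+mkN\cdot k\le2Mk^2$. Including the initial rearrangement, the average cost per cycle is at most $3(Mk)^2$.

Suppose no $mk$ items suffice, and let $p=mMk/8$. In each visit, either every pass has a round of loss greater than $p$, or more than $mk$ items of the copy appear at some time in the first $p$ positions.

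If at least half the visits of a cycle are of the first kind, the cycle has loss at least $(M/2)mkp=4p^2$. Otherwise more than $4p$ distinct items appear in the first $p$ positions. At least $2p$ of them began the cycle outside the first $2p$ positions. A swap moves exactly one item forward, so at least $2p^2$ swaps occur.

Every cycle therefore costs at least $2p^2=m^2(Mk)^2/32$. The gap is $m^2/96=\Omega(\ln^2n)$. $\square$

## 4 Online Analysis

### 4.1 The Auxiliary List

Let $J=\lceil\log_{32}n\rceil$. Each item $v$ has *copies* $(v,0),\dots,(v,J)$, and copy $(v,s)$ has weight $w(v,s)=32^{-s}$. For $s\ge1$ we call $(v,s-1)$ the *parent* of $(v,s)$. The total weight is less than $2n$.

The learner keeps all copies in an auxiliary list. The *depth* $P(c)$ of a copy $c$ is the total weight of the copies up to and including $c$. To *lift* $c$ is to move it to the front. The *charge* of this lift is $w(c)P(c)$, measured just before the move. The auxiliary list is *spread* if every copy with a parent has at most half the depth of that parent. It will be spread between rounds.

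A *scale* is a power of two $Q$ with $1\le Q<2n$. For any $Q\geq 1$, let $q_v(Q)$ be the largest weight of a copy of $v$ at depth at most $Q$, or 0 if there is none. Then

$$\sum_vq_v(Q)\le Q,$$

and every $q_v$ equals 1 at twice the largest scale. If $q_v(Q)<1$, let $c_v(Q)$ be the first copy of $v$ at depth greater than $Q$. In a spread list the copies of $v$ appear from lightest to heaviest, so

$$w(c_v(Q))\le32\,q_v(Q)+1/n. \tag{2}$$

After seeing $F$, the learner tests each scale by the simulation in Algorithm 1, using fresh randomness.

---

**Algorithm 1** Probe

**Input:** Function $F$, scale $Q$

1. Give each item with $0<q_v(Q)<1$ an independent exponential arrival time of rate $q_v(Q)$.
2. For $\tau\in[0,1]$, let $B(\tau)$ contain the items with $q_v(Q)=1$ and those that arrive by time $\tau$.
3. If $F(B(1))\ge1$, the probe *succeeds*. Set $g^Q=0$ and $\lambda_Q=0$.
4. Otherwise it *fails*. Among the sets $B(\tau)$, choose $B$ minimizing $\lambda(B)\triangleq\sum_vq_v(Q)\,\delta(F,B,v)$. Set $g^Q_v=\delta(F,B,v)$ and $\lambda_Q=\lambda(B)$.

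---

Items belong to $B(1)$ independently, each with probability at most $q_v(Q)$. So if $R$ contains each $v$ independently with probability $q_v(Q)$, then

$$\Pr[F(R)<1]\le\Pr[\text{the probe at }Q\text{ fails}]. \tag{3}$$

**Lemma 1.** *For every $a\ge1$, the probability that a probe fails with $1+\lambda_Q>a$ is at most $e^{(L-a)/2}$.*

*Proof.* Let $\rho(B)=1-F(B)+\epsilon$ if $F(B)<1$, and $\rho(B)=0$ otherwise. When $F(B)<1$,

$$\rho(B)-\rho(B+v)\ge\tfrac12\,\rho(B)\,\delta(F,B,v).$$

This is clear if $v$ has zero gain or completes the cover. In the remaining case the gain lies between $\epsilon$ and $1-F(B)$. Then $\rho(B)\le2(1-F(B))$, and the inequality follows.

Let $Z(\tau)=\rho(B(\tau))$ if $\lambda(B(\tau'))>a-1$ for all $\tau'\le\tau$ with $F(B(\tau'))<1$, and let $Z(\tau)=0$ otherwise. While $Z>0$, each absent item $v$ arrives at rate $q_v(Q)$ and lowers $Z$ by at least $Z\,\delta(F,B(\tau),v)/2$. Hence

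$$\frac{d}{d\tau}\mathbb E Z\le-\frac{a-1}2\,\mathbb EZ.$$

Since $Z(0)\le2$, we get $\mathbb EZ(1)\le2e^{-(a-1)/2}$. On the event in the lemma, $Z(1)\ge\epsilon$. Markov's inequality completes the proof. $\square$

Algorithm 2 updates the auxiliary list. It uses a step size $\eta_Q\in[0,1]$, which is 0 after a successful probe and a function of $\lambda_Q$ after a failed one. Our two learners differ only in this function and in how they read a list of items from the auxiliary list.

---

**Algorithm 2** Lift and Repair

Start from any auxiliary list and run step 4. Then, on receiving each $F^t$:

1. Probe every scale.
2. Mark each copy $c$, belonging to item $v$, independently with probability
$$\frac1{2P(c)}\sum_{Q:\ c_v(Q)=c}\eta_Q\,Q\,g^Q_v.$$
3. Lift the marked copies in order of increasing depth.
4. While some copy has more than half the depth of its parent, lift it. Call this lift a *repair*.

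---

The scales in the sum are distinct powers of two below $P(c)$, so step 2 specifies a probability. In step 3, each marked copy keeps its original depth until it is lifted. Define

$$Y\triangleq\mathbb E\sum_t\sum_Q(1+\lambda_Q)\,\eta_Q\,Q,$$

where we suppress the dependence of the probes on $t$.

**Lemma 2.** *Step 4 ends after $O(n^4)$ repairs. The expected total charge of all lifts in rounds $1,\dots,T$ is at most $24Y+12n^2$.*

*Proof.* By (2), given the probes, the expected charge of step 3 is

$$\frac12\sum_Q\eta_QQ\sum_{v:\,q_v(Q)<1}w(c_v(Q))\,g^Q_v\;\le\;16\sum_Q(1+\lambda_Q)\,\eta_QQ.$$

To bound the repairs, sum over all copies that have a parent to define

$$\Psi\triangleq\sum_cw(c)\max\big(P(c)-\tfrac14P(\mathrm{parent}(c)),\,0\big).$$

We always have $0\le\Psi\le4n^2$. Consider lifting a copy $c$ of weight $w$ from depth $P\ge w$. The copies ahead of $c$ gain $w$ in depth and end at depth at most $P$. The copies behind $c$ keep their depths. The terms of $\Psi$ change as follows.

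- The term of $c$, if it has one, becomes zero. Its new depth is $w$, and its parent has depth at least $32w$.
- The term of the child of $c$, if there is one, grows by at most $\frac w{32}(w+\frac P4)\le\frac5{128}wP$.
- The term of any other copy $c'$ grows by at most $w\cdot w(c')$. It can grow only if $c'$ ends at depth at most $P$ and its parent ends at depth less than $4P$. Those parents have total weight less than $4P$, so these terms grow by at most $\frac18wP$ in total.

The total growth is less than $wP/6$. If the lift is a repair, the term of $c$ was greater than $wP/2$ beforehand, so $\Psi$ falls by at least $wP/3$.

Every weight is at least $1/(32n)$, which gives the bound on the number of repairs. The total charge of the repairs is at most $12n^2$ plus half the total charge of step 3, which gives the second claim. $\square$

The next lemma is the center of the analysis. It bounds the total update made at scales much larger than the comparator's cover time $\ell_t\triangleq\ell(F^t,\sigma^t)$. The coefficient of $D$ does not depend on $n$.

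**Lemma 3.** *For every comparator and every $b\ge1$,*

$$U_b\triangleq\mathbb E\sum_t\sum_{Q\ge2b\ell_t}\eta_QQ\;\le\;4bD+\frac{600}b\,(Y+n^2).$$

*Proof.* Let $\theta_v$ be $b$ times the position of $v$ in the comparator's current list. Define

$$\phi(P,\theta)\triangleq\begin{cases}0&P\le\theta\\2(P-\theta)&\theta\le P\le2\theta\\P&P\ge2\theta\end{cases}\qquad\qquad\Phi\triangleq\sum_{v,s}\phi(P(v,s),\theta_v).$$

*Initial value.* Only items with $\theta_v<2n$ contribute, and there are at most $2n/b$ of them. In a spread list the depths of the copies of one item sum to at most $4n$. So $0\le\Phi\le8n^2/b$.

*Moves of the comparator.* These happen between rounds, when the auxiliary list is spread. A swap raises one $\theta_v$, which cannot increase $\Phi$, and lowers another by $b$. The derivative of $\phi$ in $\theta$ is $-2$ when $\theta<P<2\theta$, and is zero when $P<\theta$ or $P>2\theta$. At most one copy of an item has depth in $(\theta,2\theta)$. So a swap increases $\Phi$ by at most $2b$.

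*Moves of the learner.* Let $C_t$ be the total charge in round $t$. We claim that Algorithm 2 changes $\Phi$ by at most

$$\frac{12}b\,C_t-\sum_{(v,s)\text{ marked}}\phi(P(v,s),\theta_v), \tag{4}$$

where depths are taken at the start of the round.

A copy that has just been lifted has depth at most $1\le\theta_v$, so its term is zero. It therefore suffices to bound the increases a copy receives once it is *settled*, meaning that it will not be lifted later in the round.

Fix a lift of weight $w$ from depth $P$. It increases any one term by at most $2w$. Suppose it increases the terms of $\mu\ge1$ settled copies of $v$. Just after the lift, these copies have depths in $(\theta_v,P]$. For the rest of the round the depth of the first cannot decrease. The difference between the depths of the first and the last cannot increase, since copies are only removed from between them.

The list is spread at the end of the round, so $(2^{\mu-1}-1)\theta_v<P$. As $\theta_v<P$, this gives

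$$\mu<2+\log_2(P/\theta_v)\le3\sqrt{P/\theta_v}.$$

Summing over the comparator's positions $j<P/b$, the number of affected settled copies is at most $\sum_j3\sqrt{P/(bj)}\le6P/b$. Their terms grow by at most $12wP/b$ in total, which proves (4).

*Progress.* Consider a failed probe at a scale $Q\ge2b\ell_t$. Let $v$ be among the comparator's first $\ell_t$ items. If $q_v(Q)=1$, then $g^Q_v=0$. Otherwise $c_v(Q)$ has depth greater than $Q\ge2\theta_v$, so its term in $\Phi$ equals its depth. By (1), the values $g^Q_v$ of these items sum to at least 1. Step 2 therefore makes the expected value of the sum in (4), given the probes, at least $\frac12\sum_{Q\ge2b\ell_t}\eta_QQ$.

Summing over rounds and applying Lemma 2,

$$\tfrac12U_b\le\frac{8n^2}b+2bD+\frac{12}b(24Y+12n^2),$$

which implies the lemma. $\square$

### 4.2 Free Reordering

After a failed probe, set $\eta_Q=1$ if $1+\lambda_Q\le L+3$, and $\eta_Q=0$ otherwise.

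To choose $S^t$, draw independent sets $R_1,R_2,R_4,\dots$ up to twice the largest scale. The set $R_Q$ contains each $v$ independently with probability $q_v(Q)$, so the last set is $V$. List these sets in order, skipping repeated items.

**Theorem 2.** *With full information, an oblivious adversary and $\epsilon$ known, this learner satisfies, for every comparator,*

$$\mathbb E\sum_t\ell(F^t,S^t)=O\big(L\,(A+D)+n^2\big).$$

*Proof.* Condition on the auxiliary list at the start of a round. Let $s_Q$ be the probability that none of $R_1,R_2,\dots,R_Q$ covers $F^t$ by itself, with $s_{1/2}=1$. Since $\mathbb E|R_Q|\le Q$ and the sets are independent, the expected loss is at most $1+2\sum_QQs_Q$.

By (3) and Lemma 1,

$$s_Q\le s_{Q/2}\big(\mathbb E\eta_Q+e^{-3/2}\big)\le\mathbb E\eta_Q+\tfrac14s_{Q/2}.$$

Multiplying by $Q$ and summing gives $\sum_QQs_Q\le\frac12+2\sum_QQ\,\mathbb E\eta_Q$. So the total expected loss is at most $2T+4X$, where $X\triangleq\mathbb E\sum_t\sum_Q\eta_QQ$.

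Our step sizes give $Y\le(L+3)X$. Take $b=1200(L+3)$. The scales below $2b\ell_t$ sum to less than $4b\ell_t$, so Lemma 3 yields

$$X\le4bA+U_b\le4b(A+D)+X/2+n^2.$$

The theorem follows because $T\le A$. $\square$

Taking all the $F^t$ equal to one set cover instance shows that the order $\ln1/\epsilon$ cannot be improved by an efficient learner with a polynomial additive term, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.3 Paid Reordering

After a failed probe, set $\eta_Q=1/(1+\lambda_Q)$. This rule needs no knowledge of $\epsilon$.

Before the first round, draw independent heights $h_v\in\{0,\dots,J\}$ with $\Pr[h_v\ge s]=32^{-s}$. Call $(v,h_v)$ the *representative* of $v$. In every round, list the items in the order of their representatives. Algorithm 2 never looks at the heights, so the auxiliary list is independent of them.

**Theorem 3.** *With full information and an oblivious adversary, this learner satisfies, for every comparator,*

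$$\mathbb E\Big[\sum_t\ell(F^t,S^t)+\sum_{t<T}d(S^t,S^{t+1})\Big]=O\big(LA+\Lambda^2D+n^2\big).$$

*Proof.* With these step sizes, $Y$ is the expected sum of $Q$ over all failed probes. We first bound the learner's cost in terms of $Y$.

Lifting $c$ changes the learner's list only if $c$ is a representative. In that case its item passes the items whose representatives were ahead of $c$. Each copy is a representative with probability at most its weight, and different items are independent. So the expected number of swaps is at most the charge $w(c)P(c)$. By Lemma 2, the expected total movement is at most $24Y+12n^2$.

Let $R_Q$ be the set of items whose representatives have depth at most $Q$. It is a prefix of the learner's list. Because the auxiliary list is spread, $R_Q$ contains each $v$ independently with probability $q_v(Q)$, and it grows when any height grows. We have

$$\ell(F^t,S^t)\le|R_1|+\sum_Q|R_{2Q}|\cdot I\big(F^t(R_Q)<1\big),$$

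where $I$ is the indicator function. In each product, the first factor is increasing in the heights and the second is decreasing. By Harris's inequality [23], such functions of independent variables are non-positively correlated. Together with (3), this bounds the expected total loss by $T+2Y$.

It remains to bound $Y$. Let $i^*$ be the least integer with $4^{i^*}L\ge\Lambda$, and define

$$(a_i,b_i)=(2^iL,\ 3600\cdot4^iL)\quad\text{for }0\le i<i^*,\qquad(a_{i^*},b_{i^*})=(\Lambda,\ 3600\Lambda).$$

Then $\sum_ia_i/b_i\le1/1200$ and $\sum_ia_ib_i=O(\Lambda^2)$.

Call a failed probe *useful* if $Q\ge2b_i\ell_t$ and $1+\lambda_Q\le a_i$ for some $i$. In that case $Q\le a_i\eta_QQ$. By Lemma 3, the useful probes contribute to $Y$ at most

$$\sum_ia_iU_{b_i}\le O(\Lambda^2)D+\tfrac12(Y+n^2).$$

We split the other failed probes of round $t$ by scale.

- The scales below $2b_0\ell_t$ sum to $O(L\ell_t)$.
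- For $i<i^*$, the scales in $[2b_i\ell_t,\,2b_{i+1}\ell_t)$ sum to $O(4^iL\ell_t)$. By Lemma 1 and $L\ge2$, each has a failed probe that is not useful with probability at most $e^{1-2^i}$. The series $\sum_i4^ie^{1-2^i}$ converges, so these scales contribute $O(L\ell_t)$ in total.
- The remaining scales sum to less than $4n$. By Lemma 1, each has such a probe with probability at most $e^{(L-\Lambda)/2}=1/n$.

Hence $Y\le O(LA+\Lambda^2D)+\frac12(Y+n^2)$, and the theorem follows. $\square$

When $1/\epsilon$ is polynomial in $n$, the ratio is $O(\ln^2n)$. Running a learner on the instance of Theorem 1, with more cycles if needed, shows that this is optimal for efficient learners with a polynomial additive term, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We note three variations.

**Small Requests** If every $F^t$ depends on at most $r$ items, then $\lambda_Q\le r$. Using the single pair $(a,b)=(r+1,\,1200(r+1))$ in the proof shows that the same learner has expected cost $O(rA+r^2D+n^2)$.

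**Covering Requirements** A request for any $k$ items of a set $R$ is the function $\min(|B\cap R|,k)/k$, whose non-zero gains are at least $1/n$. The learner is therefore $O(\min(r,\ln n)^2)$-competitive for such requests when $|R|\le r$. This is the generalization asked about in [8].

**Bandit Setting** Theorem 3 needs full information. Suppose the learner sees only the values $F^t(S^t_i)$, and let $n$ be a multiple of 4. Then with paid reordering its ratio is $\Omega(n/\ln n)$, even for set requests.

To see this, divide time into epochs of $n$ rounds. Each epoch has a uniformly random item $v^*$. Each request consists of $v^*$ and $\lceil8\ln n\rceil$ decoys, drawn afresh, uniformly and independently. A comparator pays at most $2n$ per epoch.

Simulate the learner through an epoch on the decoys alone. With probability $1-o(1)$, every round has a decoy in the first quarter of the list and the total loss is $\Omega(n^2/\ln n)$. The real run then agrees with the simulation until $v^*$ enters the first quarter. With probability at least $1/4$, $v^*$ is not among the first $3n/4$ distinct items to enter that quarter in the simulation. When both events hold, either the runs agree throughout, or $3n/4$ items enter the first quarter in the real run. The latter takes at least $n^2/16$ swaps.

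## 5 An Unconditional Lower Bound

A learner with unlimited time could solve the instance in Theorem 1. We now replace that instance by one in which a small cover exists but the functions seen so far do not determine it. Each phase reveals one symbol of a secret. That symbol invalidates, in expectation, a constant fraction of any small solution prepared in advance.

We use a theorem of Grolmusz [20]. For some $c>0$ and every large $\kappa$, a set of size $\kappa$ has at least $\exp(c\ln^2\kappa/\ln\ln\kappa)$ subsets with two properties. The size of each subset is divisible by 6, and the size of the intersection of two distinct subsets is not.

### 5.1 One Block

Fix $\gamma\in(0,1)$ and a large integer $m$. Let $\Gamma$ be a vector space over $\mathbb F_7$ with $2(2m)^6\le|\Gamma|<14(2m)^6$, and let $K=m|\Gamma|$.

Grolmusz's theorem supplies $K$ subsets with $\kappa=\lceil m^\gamma\rceil$. Append a 0 to the $i$th incidence vector to get $u_i$, and append a 1 instead to get $\bar u_i$. In $\mathbb Z_6^{\kappa+1}$ we have $\langle u_j,\bar u_i\rangle=0$ exactly when $i=j$, and each $\bar u_i$ has order 6.

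Call the $k\triangleq6^{\kappa+1}$ elements of $\mathbb Z_6^{\kappa+1}$ *points*. The items of a *block* are the pairs $(x,y)$ of a point $x$ and a label $y\in\Gamma$. Draw independent uniform secrets $z_1,\dots,z_K\in\Gamma$, and define

$$y(x)\triangleq\sum_j3^{\langle u_j,x\rangle}z_j,\qquad H\triangleq\{(x,y(x)): x\text{ is a point}\}.$$

This is the matching vector encoding of [19]. It is well defined because 3 has order 6 in $\mathbb F_7$.

An *$i$-line* is a set $\{x+\tau\bar u_i:\tau\in\mathbb Z_6\}$. The $k/6$ such lines partition the points. Since $\sum_{\tau=0}^5\zeta^\tau=0$ for every sixth root of unity $\zeta\ne1$,

$$\sum_{\tau=0}^5y(x+\tau\bar u_i)=6\cdot3^{\langle u_i,x\rangle}z_i. \tag{5}$$

Call the right side the *target* of the line. It is uniform in $\Gamma$ and depends on no secret other than $z_i$.

For an $i$-line $X$, call a set $Z\subseteq X\times\Gamma$ *deficient* if it does not contain six items, one at each point, whose labels sum to the target. Let $\mathcal E_i$ consist of the sets $(X\times\Gamma)\setminus Z$, over all $i$-lines $X$ and all deficient $Z$ with $|Z|\le12m$.

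The family $\mathcal E_i$ is determined by $z_i$. By (5), $H$ meets each of its members. Its size is at most

$$N\triangleq k\,(6|\Gamma|+1)^{12m}=\exp(O(m\ln m)).$$

For a set $B$ of items of the block, let $\Delta_i(B)$ be the least number of items that must be added to $B$ to meet every member of $\mathcal E_i$. Adding $H$ shows that $\Delta_i(B)\le k$.

**Lemma 4.** *For every fixed $B$ with $|B|\le mk$, we have $\mathbb E\,\Delta_i(B)\ge k/24$.*

*Proof.* At least $k/12$ of the $i$-lines carry at most $12m$ items of $B$. On such a line there are at most $(2m)^6\le|\Gamma|/2$ ways to choose one item of $B$ at each point. So with probability at least $1/2$, the part of $B$ on that line is deficient. Its complement in $X\times\Gamma$ is then a member of $\mathcal E_i$ that $B$ misses. Members arising from different lines are disjoint. $\square$

### 5.2 Many Blocks

**Theorem 4.** *Fix $\xi\ge1$, let $n$ be large, and let $\exp(-\ln^\xi n)\le\epsilon\le1$. With paid reordering, every randomized learner has competitive ratio $\Omega((\Lambda/\ln\Lambda)^2)$ against an oblivious adversary, whatever its running time and additive term. For set requests the ratio is $\Omega((\ln n/\ln\ln n)^2)$.*

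*Proof.* A *pass* presents a family $\mathcal E_i$ in one of two ways, fixed throughout:

- **(a)** It requests each member in turn, as a set request.
- **(b)** It presents a single function, the fraction of members met. The non-zero gains of this function are at least $1/N$.

A pass takes at most $\nu$ rounds, where $\nu=N$ in version (a) and $\nu=1$ in version (b). Use $M=m\nu$ disjoint blocks. These have $Mk|\Gamma|$ items in all, and any further items are never needed.

The input is a sequence of *epochs*, and each epoch draws new secrets for every block. An epoch has $|\Gamma|$ *cycles*. A cycle makes one *visit* to each block. A visit has $m$ *phases*, so each block has $K$ phases per epoch. A block's $i$th phase consists of $k$ passes of its family $\mathcal E_i$.

*The comparator.* It leaves the unneeded items at the end of its list. At the start of an epoch it brings the sets $H$ of all blocks to the front, using at most $Mk\cdot Mk|\Gamma|$ swaps. Before each visit it brings that block's $H$ to the very front, using at most $Mk^2$ swaps. The visit has at most $mk\nu=Mk$ rounds, each of loss at most $k$. So the comparator pays at most

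$$3|\Gamma|(Mk)^2\quad\text{per epoch}. \tag{6}$$

*The learner.* Let $p=mMk/8$, which is an integer. For a phase, let $B$ be the set of items of the current block in the first $2p$ positions of the list used in its first round. Call the phase *sparse* if $|B|\le mk$.

We claim that the phase costs at least $p\,\Delta_i(B)$. If every pass has a round of loss greater than $p$, the loss is at least $kp$, which is enough. Otherwise the items that appear in the first $p$ positions during the phase meet every member of $\mathcal E_i$. At least $\Delta_i(B)$ of them belong to the block but not to $B$, and each of these has moved forward at least $p$ places. This proves the claim.

The secret $z_i$ is independent of all earlier functions and of the learner's coins. By Lemma 4, a sparse phase therefore has conditional expected cost at least $kp/24$.

Let $G$ be the number of sparse phases in a cycle, and let $\beta=\Pr[G\le mM/2]$. The expected cost of the cycle is at least

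$$\frac{kp}{24}\,\mathbb EG\;\ge\;(1-\beta)\,\frac{p^2}6.$$

If $G\le mM/2$, then at least $M/2$ visits contain a phase that is not sparse. So more than $4p$ distinct items appear in the first $2p$ positions during the cycle. At least $p$ of them began the cycle outside the first $3p$ positions, and the learner makes at least $p^2$ swaps. The expected cost of the cycle is thus also at least $\beta p^2$.

The larger of these two bounds is at least $p^2/7$. So the learner's expected cost per epoch is at least $|\Gamma|m^2(Mk)^2/448$. Comparing with (6) over many epochs, its ratio is at least $m^2/1344$.

*Parameters.* Version (a) uses $\exp(O(m\ln m))$ items, so we can take $m=\Theta(\ln n/\ln\ln n)$. This proves the claim for set requests. It also proves the theorem for $\epsilon\ge1/n$, where $\Lambda=\Theta(\ln n)$.

For $\epsilon<1/n$ we have $\Lambda=\Theta(\ln1/\epsilon)$. Use version (b) with $\gamma=1/(2\xi)$, and choose $m=\Theta(\Lambda/\ln\Lambda)$ small enough that $N\le1/\epsilon$. Then $m\le\ln^\xi n$, and the number of items needed is

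$$mk|\Gamma|=\exp(O(m^\gamma))\le\exp\big(O(\sqrt{\ln n})\big)\le n. \qquad\square$$

## 6 Open Problems

For learners with unlimited running time, a factor of $(\ln\ln n)^2$ separates Theorems 3 and 4. We also have no matching lower bound when $1/\epsilon$ is larger than quasi-polynomial. We do not know whether Theorem 2 holds with bandit feedback, even with a polylogarithmic loss in the ratio.
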